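\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Sensitivity Bounds for Competitive\\ Multi-Player Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
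The value of a two player zero-sum Dynkin game moves by no more than its payoffs do. We ask what replaces this estimate in the $m$ player stopping game of Guo \cite{guo}, where the cost of exercise is shared according to fixed weights. Zero-sum games are taken under the usual order condition on the payoffs. For equal weights, the set of all value errors that bounded payoff errors can cause, over all horizons and filtrations, is shown to be an explicit polytope. In the zero-sum case, payoff errors of size $\varepsilon$ then move the total value of $k\le m/2$ players by at most $\big(m(1+\frac13+\cdots+\frac1{2k-1})-k\big)\varepsilon$, and this is attained. For arbitrary weights, the best $\ell^1$ Lipschitz constant valid for all horizons lies between $H$ and $2H+4$, where $H$ is an explicit harmonic sum of the weights. Neither coefficient of $H$ can be improved. The smallest constant among zero-sum weights is $\log m+O(1)$.

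\medskip
\noindent\textbf{Keywords:} Dynkin game, $n$-player game, game option, sensitivity, Skorokhod map.\\
\noindent\textbf{AMS Subject Classification:} 91A06, 91A15, 60G40, 91G20.
\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{dynkin}, two opponents each decide when to end a contract. Kifer \cite{kifer} identified its value with the price of a game option. This price is robust: if the payoffs are misspecified by at most $\varepsilon$, then so is the price, however many exercise dates there are. The reason is that the value is monotone in the payoffs and commutes with the addition of constants.

Guo and Rutkowski \cite{gr12} and Guo \cite{guo} (see also \cite{gr14}) extended the game to $m$ players. A player who exercises takes a prescribed amount, and the others share the cost in proportion to weights $a_1,\dots,a_m$. The value is computed backwards in time, by alternating conditional expectations and projections. More general affine sharing rules were treated by Guo and Rutkowski \cite{gr16}, and continuous time versions by Nie and Rutkowski \cite{nr}.

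This paper asks how robust the $m$ player value is. Monotonicity is lost, because an error in one payoff is passed to the other players, who can pass it on again at each earlier date. Estimating one projection at a time gives a bound that grows with the horizon.

The closest earlier work comes from queueing theory. If the payoffs are deterministic, $\sum a_i=1$ and time is reversed, then the excess of the value over the payoffs solves the Skorokhod problem of generalised processor sharing. Dupuis and Ramanan \cite{dr98,dr99} proved that the corresponding Skorokhod map is Lipschitz, using a dual form of the criterion of Dupuis and Ishii \cite{di}; see also Ramanan \cite{ramanan}. Krej\v{c}\'{\i} and Vladimirov \cite{kv} gave upper bounds for the Lipschitz constants of a class of polyhedral Skorokhod maps. So for deterministic games, the existence of some bound independent of the horizon is essentially known. To our knowledge its true size has not been determined, either for the game or for the queue.

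The main results are Theorems \ref{thm:equal}, \ref{thm:general} and \ref{thm:coalition}. They concern fixed weights and arbitrary filtrations, and in the zero-sum case they assume the order condition \eqref{eq:order}. Theorem \ref{thm:equal} gives the exact set of possible value errors when the weights are equal. Its extreme points already occur in deterministic games with at most $m$ periods. Theorem \ref{thm:general} shows, for all weights, that the best $\ell^1$ Lipschitz constant lies between $H$ and $2H+4$. In the zero-sum case with $a_1\le\dots\le a_m$,
\[
H=\sum_{k=2}^m\frac{a_k}{a_1+\dots+a_k}.
\]
Hence every zero-sum choice of weights amplifies some errors by a factor of at least $\log m-1$, and equal weights achieve this up to an additive constant. Very unequal weights amplify errors by about $2m$. Theorem \ref{thm:coalition} determines the exposure of each coalition in a zero-sum game, up to a universal factor.

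The proofs pass to a dual problem, in which agents on a line take turns to jump to the weighted mean of the others, and one must bound the distance travelled by the mean. Related quantities for general averaging systems were studied by Chazelle \cite{chazelle}. The duality is adapted from \cite{di,dr99}. The main new step is the solution of the dual problem, which is exact for equal weights.

Section \ref{sec:game} recalls the game. Section \ref{sec:dual} sets up the duality. Sections \ref{sec:equal} and \ref{sec:general} treat equal and general weights. Section \ref{sec:ext} bounds the effect of adding exercise dates, and shows that two natural generalisations of the game have no bound independent of the horizon.

\section{The Stopping Game}\label{sec:game}

The players form the set $\M=\{1,\dots,m\}$, where $m\geq2$. They have weights $a_i>0$ with $\sum_{i\in\M}a_i\le1$. If the sum is $1$, we speak of the \emph{zero-sum case} and put $\I=\M$. Otherwise, as in \cite{guo}, we add a \emph{dummy player} $0$ who cannot exercise, has weight $a_0=1-\sum_{i\in\M}a_i$, and receives minus the total of the others. Then $\I=\M\cup\{0\}$.

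Write $n=|\I|$, $\bm a=(a_i)_{i\in\I}$ and $a(A)=\sum_{i\in A}a_i$. The indicator vector of $A\subseteq\I$ is $\one_A$, and $\one_i=\one_{\{i\}}$. On $\R^\I$ we use the standard inner product $\ip\cdot\cdot$ and the norm $|\bm x|=\sum_i|x_i|$. Let $\LL=\{\bm x\in\R^\I:\sum_ix_i=0\}$.

\begin{definition}[Stopping Game, \cite{guo}]\label{def:game}
Let $X_{i,t}$, for $i\in\M$ and $t=0,\dots,T$, be integrable payoffs adapted to a filtration $(\F_t)$. In the zero-sum case we require
\begin{equation}\label{eq:order}
\sum_{i\in\M}X_{i,t}\le0\quad(t<T),\qquad\sum_{i\in\M}X_{i,T}=0.
\end{equation}
The game ends at the first date $t$ at which a non-empty set $\Es\subseteq\M$ exercises, and all of $\M$ must exercise at $T$. A player $k\in\Es$ receives $X_{k,t}$. For $t<T$, the conditional expected payoff of $k\notin\Es$ is
\[
P_{k,t}-\frac{a_k}{1-a(\Es)}\sum_{i\in\Es}(X_{i,t}-P_{i,t}),\qquad\bm P_t=\E(\bm U_{t+1}\mid\F_t),
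\]
where $\bm U_{t+1}$ is the value of the game started at $t+1$.
\end{definition}

For $m=2$, the inequality in \eqref{eq:order} says that the cancellation fee is at least the exercise payoff. Remark \ref{rem:order} discusses what happens without \eqref{eq:order}.

We use the following result of Guo \cite[Theorems 4.6, 4.9 and 5.5]{guo}. The value $\bm U_t\in\LL$ exists and satisfies $U_{i,T}=X_{i,T}$ for $i\in\M$. For $t<T$, it is the projection of $\bm P_t$ onto $\{\bm x\in\LL:x_i\ge X_{i,t},\ i\in\M\}$ under the norm $(\sum_{i\in\I}x_i^2/a_i)^{1/2}$. By the Karush--Kuhn--Tucker conditions, $\bm U_t$ is therefore the unique vector satisfying, for some $z_i\geq0$,
\begin{equation}\label{eq:lcp}
\bm U_t=\bm P_t+\sum_{i\in\M}z_i(\one_i-\bm a),\qquad U_{i,t}\ge X_{i,t},\quad z_i(U_{i,t}-X_{i,t})=0\quad(i\in\M).
\end{equation}

We compare two games with the same weights, horizon and filtration. Their payoffs are $X,X'$ and their values are $\bm U,\bm U'$. For a scalar or vector process $Y$, put $\|Y\|=\sup_\tau\E|Y_\tau|$, where $\tau$ ranges over stopping times.

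\begin{definition}[Sensitivity]
In both items, all horizons, filtered probability spaces and pairs of games are allowed.
\begin{itemize}
\item The \emph{Lipschitz constant} $\Lambda(\bm a)$ is the least number such that
\[
\|\bm U-\bm U'\|\le\Lambda(\bm a)\sum_{j\in\M}\|X_j-X'_j\|.
\]
\item The \emph{error set} $\D\subseteq\LL$ consists of the vectors $\bm U_0-\bm U_0'$ obtained when $\F_0$ is trivial and $|X_{i,t}-X'_{i,t}|\le a_i$ for all $i$ and $t$. Its support function is $\Gamma(f)=\sup_{\bm d\in\D}\ip f{\bm d}$, for $f\in\R^\I$.
\end{itemize}
\end{definition}

Exchanging the two games shows that $\D=-\D$. Thus $\Gamma(\one_A)=\Gamma(\one_{\I\setminus A})$ is the worst error in the total value of the coalition $A$, when payoffs are known to within one unit per unit of weight.

\section{Errors and Averaging}\label{sec:dual}

For $f\in\R^\I$, let $\mu(f)=\ip f{\bm a}$ be its mean. For $\Es\subseteq\M$ with $\Es\neq\I$, let $R_\Es f$ be obtained by replacing each entry of $f$ on $\Es$ with the weighted mean of $f$ over $\I\setminus\Es$. Write $R_i=R_{\{i\}}$. Then
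\begin{equation}\label{eq:delta}
R_if=f-\delta_i(f)\one_i,\qquad\delta_i(f)=\frac{f_i-\mu(f)}{1-a_i},\qquad\mu(f)-\mu(R_if)=a_i\delta_i(f).
\end{equation}
The $i$-th entry of $R_if$ equals $\mu(R_if)$.

\subsection{Upper Bounds}

\begin{definition}[Potential]
A \emph{potential} is a seminorm $\Phi$ on $\R^\I$ which vanishes exactly on the constant vectors and satisfies
\begin{equation}\label{eq:pot}
\Phi(R_if)+a_i|\delta_i(f)|\le\Phi(f),\qquad f\in\R^\I,\ i\in\M.
\end{equation}
\end{definition}

By \eqref{eq:delta}, a potential bounds the distance travelled by the mean under any sequence of the maps $R_i$. It also bounds the errors of the game.

\begin{proposition}\label{prop:upper}
Let $\Phi$ be a potential.
\begin{enumerate}
\item If $Z$ is a supermartingale with $|X_{i,t}-X'_{i,t}|\le a_iZ_t$ for all $i$ and $t$, then $\ip f{\bm U_t-\bm U'_t}\le Z_t\Phi(f)$ for all $f$ and $t$. In particular $\Gamma\le\Phi$.
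\item $\Lambda(\bm a)\le2+2\max_{A\subseteq\I}\Phi(\one_A)$.
\end{enumerate}
\end{proposition}

The proof rests on a single period lemma, which is a form of the argument of \cite{di,dr99}. Say that a seminorm $N$ \emph{dominates} $\bm d\in\LL$ if $\ip f{\bm d}\le N(f)$ for all $f$.

\begin{lemma}\label{lem:step}
Let $\varepsilon_i>0$ for $i\in\M$. Let $N$ be a seminorm vanishing exactly on the constants, with $N(R_if)+\varepsilon_i|\delta_i(f)|\le N(f)$ for all $f$ and all $i\in\M$. Then $N$ dominates $\bm d\in\LL$ in each of the following cases.
\begin{enumerate}
\item $|d_i|\le\varepsilon_i$ for all $i\in\M$.
\item $\bm d=\bm p+\sum_{i\in\M}\zeta_i(\one_i-\bm a)$, where $N$ dominates $\bm p$, and where $\zeta_i>0$ implies $d_i\le\varepsilon_i$ and $\zeta_i<0$ implies $d_i\ge-\varepsilon_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $\ip f{\bm d}/N(f)$ attains its maximum $\lambda$ at some non-constant $f$. Suppose that $\lambda>1$. For $i\in\M$,
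\[
\delta_i(f)d_i=\ip f{\bm d}-\ip{R_if}{\bm d}\ge\lambda\big(N(f)-N(R_if)\big)\ge\lambda\varepsilon_i|\delta_i(f)|.
\]
So $d_i>\varepsilon_i$ if $f_i>\mu(f)$, and $d_i<-\varepsilon_i$ if $f_i<\mu(f)$. At least two entries of $f$ differ from $\mu(f)$, so one of them is indexed by $\M$. This is a contradiction in Case 1. In Case 2 we obtain $\zeta_i(f_i-\mu(f))\le0$ for each $i\in\M$. Then $\ip f{\bm d}\le\ip f{\bm p}\le N(f)$, which contradicts $\lambda>1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For Statement 1, put $N_t=Z_t\Phi$ and $\varepsilon_{i,t}=a_iZ_t$. For Statement 2, let $Z_j$ be the Snell envelope of $|X_j-X_j'|$, and put
\[
\Phi_j(f)=\Phi(f)+|f_j-\mu(f)|,\qquad N_t=\sum_{j\in\M}Z_{j,t}\Phi_j,\qquad\varepsilon_{i,t}=Z_{i,t}.
\]
By \eqref{eq:delta} and \eqref{eq:pot}, we have $\Phi_j(R_if)\le\Phi_j(f)$ for $i\ne j$, and
\[
\Phi_j(R_jf)=\Phi(R_jf)\le\Phi(f)-a_j|\delta_j(f)|=\Phi_j(f)-|\delta_j(f)|.
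\]
We may take the supermartingales to be strictly positive, by adding a constant which is sent to zero at the end. In both settings $N_t$ and $\varepsilon_{i,t}$ then satisfy the hypothesis of Lemma \ref{lem:step}. Moreover $N_t(f)$ is a supermartingale for each $f$, and $|X_{i,t}-X_{i,t}'|\le\varepsilon_{i,t}$.

We show by backward induction that $N_t$ dominates $\bm d=\bm U_t-\bm U_t'$ almost surely. For $t=T$ this is Case 1 of the lemma. If it holds at $t+1$, then taking conditional expectations for each rational $f$ shows that $N_t$ dominates $\bm P_t-\bm P_t'$. Subtract the two versions of \eqref{eq:lcp} and put $\zeta_i=z_i-z_i'$. If $\zeta_i>0$, then $U_{i,t}=X_{i,t}$ and $U'_{i,t}\ge X'_{i,t}$, so $d_i\le\varepsilon_{i,t}$. The case $\zeta_i<0$ is symmetric. Case 2 of the lemma completes the induction, and Statement 1 follows.

For Statement 2, maximise over the sign vectors $f=2\one_A-\one_\I$ to obtain
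\[
|\bm U_t-\bm U'_t|\le\big(2+2\max_A\Phi(\one_A)\big)\sum_{j\in\M}Z_{j,t}.
\]
Finally $\E Z_{j,\tau}\le\E Z_{j,0}=\|X_j-X'_j\|$ for every stopping time $\tau$.
\end{proof}

\subsection{Construction of Errors}

Large errors are built by placing new periods in front of an existing pair of games.

\begin{lemma}\label{lem:build}
Let $\bm d\in\D$, $\Es\subseteq\M$ and $\bm d^*\in\LL$. Suppose that $|d^*_i|\le a_i$ on $\Es$, and that $\bm d^*-\bm d$ agrees with a multiple of $\bm a$ on $\I\setminus\Es$. Then $\bm d^*\in\D$, and it is obtained by adding one initial date with deterministic payoffs.
\end{lemma}

\begin{proof}
Let $\bm P,\bm P'$ be the initial values of a pair of games realising $\bm d$. Write $\bm d^*-\bm d=\sum_{i\in\Es}\zeta_i\one_i-\lambda\bm a$. Summing the coordinates gives $\lambda=\sum_{i\in\Es}\zeta_i$. Choose $L\ge0$ exceeding every $\zeta_i$, and put
\[
\bm V=\bm P+\sum_{i\in\Es}L(\one_i-\bm a),\qquad\bm V'=\bm P'+\sum_{i\in\Es}(L-\zeta_i)(\one_i-\bm a).
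\]
At the new date, set $X_i=V_i$ and $X_i'=V_i'$ on $\Es$, and $X_i=X_i'=\min(V_i,V_i')$ on $\M\setminus\Es$. This respects \eqref{eq:order} in the zero-sum case. By \eqref{eq:lcp} the new values are $\bm V$ and $\bm V'$, and $\bm V-\bm V'=\bm d^*$.
\end{proof}

\begin{definition}[Running Means]\label{def:order}
An \emph{ordering} is an enumeration $\sigma(1),\dots,\sigma(n)$ of $\I$ in which the dummy, if present, comes first. Given $\sigma$, put
\[
W_k=\sum_{l\le k}a_{\sigma(l)},\qquad\bm u_k=\frac1{W_k}\sum_{l\le k}a_{\sigma(l)}\one_{\sigma(l)}.
\]
The numbers $\ip f{\bm u_k}$ are the \emph{running means} of $f$. Let $\K$ be the convex hull of the vectors
\begin{equation}\label{eq:vertex}
\sum_{k=2}^ns_k(\bm u_k-\bm u_{k-1}),
\end{equation}
over all orderings and all signs $s_k=\pm1$. The support function of $\K$ is the greatest total variation of the running means,
\[
\Psi(f)=\max_\sigma\sum_{k=2}^n\big|\ip f{\bm u_k-\bm u_{k-1}}\big|.
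\]
\end{definition}

\begin{proposition}\label{prop:lower}
For all weights, $\K\subseteq\D$, and each vector \eqref{eq:vertex} is realised by deterministic games with $T=n-1$. Moreover $\Gamma(f)\ge\Psi(R_\Es f)$ for every $\Es\subseteq\M$ with $\Es\ne\I$.
\end{proposition}

\begin{proof}
Put $s_1=0$ and $\bm d^1=\bm0$, which is realised with $T=0$. For $k=2,\dots,n$, let
\[
\bm d^k=\bm d^{k-1}+(s_k-s_{k-1})(\bm a-\bm u_{k-1}).
\]
On $\{\sigma(k),\dots,\sigma(n)\}$ we have $\bm d^k=s_k\bm a$. Outside this set, $\bm d^k-\bm d^{k-1}$ is a multiple of $\bm a$. So Lemma \ref{lem:build} applies at each step. Since $\bm a=\bm u_n$, summation by parts shows that $\bm d^n$ is \eqref{eq:vertex}.

To realise a convex combination, let one of these pairs of games be drawn at random and revealed at time $1$. At time $0$, give both games the same payoffs, low enough that nobody exercises.

For the last claim take $\bm d\in\K$. Let $d^*_i=0$ on $\Es$, and $d^*_i=d_i+a_i\sum_{j\in\Es}d_j/(1-a(\Es))$ elsewhere. Then $\bm d^*\in\D$ by Lemma \ref{lem:build}, and $\ip f{\bm d^*}=\ip{R_\Es f}{\bm d}$.
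\end{proof}

\section{Equal Weights}\label{sec:equal}

The construction above uses one nested family of exercise sets. A long stochastic game can use arbitrary exercise sets, any number of times. With equal weights, this freedom creates no further errors.

\begin{theorem}[Exact Error Set]\label{thm:equal}
If $a_1=\dots=a_m\le1/m$, then $\D=\K$.
\end{theorem}

The key fact is that an entry equal to the overall mean can be placed last in an optimal ordering.

\begin{lemma}\label{lem:last}
Let $a_1=\dots=a_m$, and suppose that $g_i=\mu(g)$ for some $i\in\M$. Then the maximum defining $\Psi(g)$ is attained by an ordering with $\sigma(n)=i$.
\end{lemma}

\begin{proof}
Choose an ordering and signs for which the inner product of $g$ with \eqref{eq:vertex} is $\Psi(g)$. With $s_1=s_{n+1}=0$, summation by parts gives
\begin{equation}\label{eq:c}
\Psi(g)=\sum_{k=1}^na_{\sigma(k)}c_kg_{\sigma(k)},\qquad c_k=\sum_{l=k}^n\frac{s_l-s_{l+1}}{W_l}.
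\end{equation}
Let $k_0$ be the first position held by a member of $\M$. So $k_0=1$ in the zero-sum case, and $k_0=2$ otherwise. Consider the differences
\[
c_k-c_{k+1}=(s_k-s_{k+1})/W_k,\qquad k_0\le k<n.
\]
The non-zero ones alternate in sign. Their absolute values are $2/W_k$ for $k\ge2$, and $1/W_1=2/W_2$ for $k=k_0=1$, so they are non-increasing. Hence, for every $k\ge k_0$, the number $c_k$ is a largest or a smallest member of $c_k,\dots,c_n$.

Permuting the members of $\M$ among their positions changes neither $W_k$ nor $c_k$. Fill positions $k_0,k_0+1,\dots$ in turn. Use a largest remaining entry of $g$ when $c_k$ is largest among $c_k,\dots,c_n$, and a smallest remaining entry otherwise. By the rearrangement inequality this does not decrease the sum in \eqref{eq:c}, so the new ordering is also optimal.

Let $r$ be the position of $i$ in the new ordering. The entries in positions $r,\dots,n$ are either all at least $\mu(g)$ or all at most $\mu(g)$. By symmetry, assume the former. If $r=1$, then $g$ is constant and every ordering is optimal. Otherwise, rearrange positions $r,\dots,n$ in any way. For $k\ge r-1$, the $k$-th running mean is at most $\mu(g)$, because all later entries are at least $\mu(g)$. So from position $r-1$ onwards the running means increase to $\mu(g)$, and their variation does not depend on the rearrangement. We may therefore put $i$ last.
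\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
We show that $\Psi$ is a potential. It is a seminorm, and it vanishes only if all running means agree, that is, on the constants. Given $f$ and $i\in\M$, apply Lemma \ref{lem:last} to $g=R_if$. In the resulting ordering, $f$ and $g$ have the same first $n-1$ running means. The last increment is $0$ for $g$, and it is $\mu(f)-\mu(g)=a_i\delta_i(f)$ for $f$. Hence $\Psi(f)\ge\Psi(g)+a_i|\delta_i(f)|$.

Proposition \ref{prop:upper} now gives $\Gamma\le\Psi$, so $\D\subseteq\K$. Proposition \ref{prop:lower} gives the reverse inclusion.
\end{proof}

Write $O_k=1+\frac13+\dots+\frac1{2k-1}$, with $O_0=0$.

\begin{corollary}\label{cor:odd}
Let $a_i=1/m$ for all $i$, and suppose that $|X_{i,t}-X'_{i,t}|\le\varepsilon$ for all $i$ and $t$. For $A\subseteq\M$ and $k=\min(|A|,m-|A|)$,
\[
\Big|\sum_{i\in A}(U_{i,t}-U'_{i,t})\Big|\le(mO_k-k)\,\varepsilon.
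\]
Equality holds at $t=0$ for some deterministic games with $T=m-1$. Furthermore, $\Lambda(\bm a)=\log m+O(1)$.
\end{corollary}

\begin{proof}
Appendix \ref{app:odd} shows that $\Psi(\one_A)=O_k-k/m$. Apply Proposition \ref{prop:upper} with $\Phi=\Psi$ and $Z=m\varepsilon$. For equality, multiply the payoffs in Proposition \ref{prop:lower} by $m\varepsilon$. The same two propositions give
\[
2\max_A\Psi(\one_A)\le\Lambda(\bm a)\le2+2\max_A\Psi(\one_A),
\]
and $2O_k=\log k+O(1)$.
\end{proof}

\begin{remark}
For $m=2$ the constant is $1$, as in the classical estimate. For $m=4$ and $\varepsilon=1$, alternating signs in Proposition \ref{prop:lower} produce the successive errors
\[
[-3,1,1,1],\qquad[-1,3,-1,-1],\qquad[-\tfrac53,\tfrac73,-\tfrac53,1].
\]
Players $2$ and $4$ together are mispriced by $10/3=4O_2-2$.
\end{remark}

\section{General Weights}\label{sec:general}

\begin{definition}[Harmonic Sum]\label{def:H}
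The \emph{increasing ordering} lists the dummy first, if present, and then $\M$ by non-decreasing weight. Denote its partial sums $W_k$ by $v_k$, with $v_0=0$. Put
\[
H(\bm a)=\sum_{k=2}^n\frac{v_k-v_{k-1}}{v_k}.
\]
Let $\varphi:[0,1]\to\R$ be the continuous function with $\varphi(0)=0$ and slope $1/v_k$ on $[v_{k-1},v_k]$.
\end{definition}

The function $\varphi$ is concave, with $\varphi(v_1)=1$ and $\varphi(1)=1+H(\bm a)$.

\begin{theorem}[Lipschitz Constant]\label{thm:general}
For all weights,
\[
H(\bm a)\le\Lambda(\bm a)\le2H(\bm a)+4.
\]
\end{theorem}

\begin{theorem}[Exposure of a Coalition]\label{thm:coalition}
In the zero-sum case, let $A$ be a non-empty proper subset of $\M$, and let $\alpha=\min(a(A),1-a(A))$. Then
\[
\varphi(\alpha)/14\le\Gamma(\one_A)\le\varphi(\alpha)-\alpha.
\]
\end{theorem}

So, up to a universal factor, the exposure of a coalition in a given zero-sum game depends on its total weight and not on its membership. Both upper bounds come from the following potential. Put $\kappa=0$ in the zero-sum case, and $\kappa=1$ otherwise.

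\begin{proposition}\label{prop:pot}
For all weights there is a potential $\Phi$ such that, for every $A\subseteq\I$,
\[
\Phi(\one_A)\le\kappa+\varphi(\alpha)-\alpha,\qquad\alpha=\min(a(A),1-a(A)).
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:pot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The slopes of $\varphi$ are at least $1$, so $\varphi(\alpha)-\alpha\le\varphi(1)-1=H(\bm a)$. The upper bound follows from Propositions \ref{prop:upper} and \ref{prop:pot}.

For the lower bound, note that in any ordering
\begin{equation}\label{eq:incr}
\ip f{\bm u_k-\bm u_{k-1}}=\frac{a_{\sigma(k)}}{W_k}\big(f_{\sigma(k)}-\ip f{\bm u_{k-1}}\big).
\end{equation}
Choose \emph{opposing signs}: set $f_{\sigma(1)}=-1$, and successively take $f_{\sigma(k)}=\pm1$ with $f_{\sigma(k)}\ip f{\bm u_{k-1}}\le0$. Then \eqref{eq:incr} has absolute value at least $a_{\sigma(k)}/W_k$. The increasing ordering gives $\Psi(f)\ge H(\bm a)$. By Proposition \ref{prop:lower}, some $\bm d\in\D$ has $|\bm d|\ge H(\bm a)$. The games realising it satisfy $\sum_j\|X_j-X_j'\|\le a(\M)\le1$.
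\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coalition}]
The upper bound follows from Propositions \ref{prop:upper} and \ref{prop:pot}. For the lower bound, label the players so that $a_1\le\dots\le a_m$. Let $k\geq1$ be maximal with $v_k\le\alpha$. Then
\[
\sum_{l\le k}a_l/v_l=\varphi(v_k)\ge\varphi(\alpha)-1.
\]
The set $A$ splits $\{1,\dots,k\}$ into two parts. One of them, say $J$, satisfies $\sum_{l\in J}a_l/v_l\ge\varphi(v_k)/2$. Let $C$ be whichever of $A$ and $\M\setminus A$ is disjoint from $J$. Then $a(C)\ge\alpha\ge a(J)$.

Take an ordering which begins with $J$ in increasing order, and choose opposing signs $f$ on $J$. By \eqref{eq:incr}, the first $|J|$ running means of $f$ have variation at least $\varphi(v_k)/2-1$. Let $J_-=\{l\in J:f_l=-1\}$ and $\Es=\M\setminus(C\cup J_-)$. On $J$ we have
\[
R_\Es\one_C=\frac\nu2(1+f),\qquad\nu=\frac{a(C)}{a(C)+a(J_-)}\ge\frac12.
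\]
Proposition \ref{prop:lower} gives
\[
\Gamma(\one_A)=\Gamma(\one_C)\ge\Psi(R_\Es\one_C)\ge\frac{\varphi(v_k)-2}8\ge\frac{\varphi(\alpha)-3}8.
\]
Also $\Gamma(\one_A)\ge\Psi(\one_A)\ge1/2$, since the running means of $\one_A$ can start at either $0$ or $1$ and must end at $a(A)$. Hence $\varphi(\alpha)\le8\Gamma(\one_A)+3\le14\Gamma(\one_A)$.
\end{proof}

\begin{remark}[Best and Worst Weights]
In the zero-sum case $v_k\le k(v_k-v_{k-1})$, so
\[
\Lambda(\bm a)\ge H(\bm a)\ge\tfrac12+\dots+\tfrac1m\geq\log m-1.
\]
By Corollary \ref{cor:odd}, equal weights minimise $\Lambda$ up to an additive constant, and for them $\Lambda/H\to1$ as $m\to\infty$.

At the other extreme, take zero-sum weights with $a_k$ proportional to $L^k$, and let $L\to\infty$. Then $H(\bm a)\to m-1$. For $f_k=(-1)^k$, \eqref{eq:incr} gives $\Psi(f)\to2(m-1)$, and $\Lambda(\bm a)\geq\Psi(f)$. So neither coefficient of $H$ in Theorem \ref{thm:general} can be improved.

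With a dummy player, $H(\bm a)\le\log(1/a_0)$. A passive party who bears a fixed share $a_0$ therefore keeps $\Lambda$ bounded, whatever the number of players.
\end{remark}

\begin{remark}
Theorem \ref{thm:equal} does not extend to all weights. Take $m=3$, zero-sum weights proportional to $1,L,L^2$, and $f=[0,0,1]$. As $L\to\infty$, $\Psi(f)\to1$, while $R_1f\to[1,0,1]$ and $\Gamma(f)\ge\Psi(R_1f)\to2$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Adding Exercise Dates}

Let integrable adapted payoffs be given for all real $t\in[0,T]$, subject to \eqref{eq:order} in the zero-sum case. For a finite set $\Pi\subset[0,T]$ containing $0$ and $T$, let $\bm U^\Pi$ be the value when exercise is restricted to $\Pi$. Put
\[
\omega(h)=\sum_{j\in\M}\sup\E\big(X_{j,\rho}-\E(X_{j,\tau}\mid\F_\rho)\big)^+,
\]
where the supremum is over stopping times $\rho\le\tau\le\rho+h$ with finitely many values in $[0,T]$.

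\begin{corollary}
If $\Pi$ has mesh at most $h$ and $\Pi\subseteq\Pi'$, then
\[
\E\big|\bm U_0^\Pi-\bm U_0^{\Pi'}\big|\le(2H(\bm a)+4)\,\omega(h).
\]
\end{corollary}

\begin{proof}
For $t\in\Pi'$, let $t^+=\min\{s\in\Pi:s\ge t\}$. Put $\bm V_t=\E(\bm U^\Pi_{t^+}\mid\F_t)$ and $Y_{j,t}=\min(X_{j,t},V_{j,t})$. By \eqref{eq:lcp}, with $z=0$ at dates outside $\Pi$, the process $\bm V$ is the value of the game on $\Pi'$ with payoffs $Y$. Since $U^\Pi_{j,t^+}\ge X_{j,t^+}$,
\[
0\le X_{j,t}-Y_{j,t}\le\big(X_{j,t}-\E(X_{j,t^+}\mid\F_t)\big)^+.
\]
Now apply Theorem \ref{thm:general}.
\end{proof}

For example, suppose that $a_i=1/m$ and that each payoff is a martingale plus a drift of rate at most $b$ in absolute value. Then any refinement changes the initial value by $O(bh\log m)$ per player on average.

\subsection{Other Rules}

\begin{remark}[Dropping the Order Condition]\label{rem:order}
If $\sum_{i\in\M}a_i=1$ and \eqref{eq:order} fails, Guo \cite[Definition 4.11]{guo} obtains the single period value as a limit, using the weights $a_i-\eta/m$ and a dummy of weight $\eta\downarrow0$. By Theorem \ref{thm:general} with $T=1$, the approximating single period maps are uniformly Lipschitz in the terminal and exercise payoffs. They also vanish at zero. Backward induction and dominated convergence then show that the multiple period values converge in $L^1$. The harmonic sums tend to $H(\bm a)+1$. So the Lipschitz estimate holds for arbitrary integrable payoffs, with constant $2H(\bm a)+6$.
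\end{remark}

\begin{remark}[Time Dependent Weights]
Guo \cite[Section 5.2]{guo} notes that the value still exists if the weights depend on time. A bound independent of the horizon need not. Let three players alternate between zero-sum weights $\bm a$ and $\bm a'$ with
\[
\gamma=\frac{a_2}{1-a_1}-\frac{a_2'}{1-a_1'}\ne0.
\]
Use the construction of Lemma \ref{lem:build} with $\Es=\{1\}$, setting $d_1^*=-\varepsilon$ under $\bm a$ and $d_1^*=\varepsilon$ under $\bm a'$. After the first period, every two periods add $2\gamma\varepsilon$ to the error of player $2$. The error grows linearly in $T$, however close $\bm a'$ is to $\bm a$.
\end{remark}

\begin{remark}[Affine Games]
The bound also fails for some of the time independent affine games of \cite{gr16}. Take three players, indexed modulo $3$, and charge the exercise of $i$ to $i+1$. This replaces $\one_i-\bm a$ by $\one_i-\one_{i+1}$ in \eqref{eq:lcp}. Let $s=\pm1$. The same construction, with $\Es=\{i\}$ and a payoff error of size $\varepsilon$, takes
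\[
[d_{i+1},d_i,d_{i-1}]=s[\varepsilon,x,-x-\varepsilon]\quad\text{to}\quad[d^*_i,d^*_{i-1},d^*_{i-2}]=-s[\varepsilon,x+\varepsilon,-x-2\varepsilon].
\]
Repeating with $i-1,i-2,\dots$ again gives linear growth.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of the Formula in Corollary \ref{cor:odd}}\label{app:odd}

Let $\psi(p,q)$ be the greatest variation of the running means of a sequence of $p$ ones and $q$ zeros, and put $r=p+q\geq1$. Clearly $\psi$ is symmetric and $\psi(0,q)=0$. We prove by induction on $r$ that $\psi(p,q)=O_p-p/r$ for $p\le q$.

Let $1\le p\le q$. According to whether the last term is one or zero,
\[
\psi(p,q)=\max\Big\{\psi(p-1,q)+\frac q{r(r-1)},\ \psi(p,q-1)+\frac p{r(r-1)}\Big\}.
\]
By the induction hypothesis, the first expression falls short of $O_p-p/r$ by
\[
\frac1{2p-1}-\frac{2q}{r(r-1)}=\frac{(q-p)(q-p+1)}{(2p-1)\,r(r-1)}\ge0.
\]
If $p=q$, the shortfall is zero and the two expressions agree by symmetry. If $p<q$, the second expression is
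\[
O_p-\frac p{r-1}+\frac p{r(r-1)}=O_p-\frac pr.
\]
This completes the induction.\qed

\subsection{Proof of Proposition \ref{prop:pot}}\label{app:pot}

In the spirit of \cite{dr99}, the seminorm is generated by a finite family of vectors, each with a cost. The sharp order of magnitude comes from the choice of costs. For $\alpha\geq0$ and $\beta>0$ with $\alpha+\beta\le1$, put
\[
G(\alpha,\beta)=\kappa+\varphi(\alpha\wedge\beta)-\frac{\alpha\wedge\beta}{\alpha+\beta}.
\]
Call a set $A\subseteq\I$ \emph{heavy} if $a(A)\ge v_1$. In the zero-sum case, every non-empty set is heavy.

\begin{lemma}\label{lem:F}
Let $\beta$ be the weight of a heavy set. Define $F(s)$, for $0\le s\le1-\beta$, by
\begin{equation}\label{eq:F}
G(s,\beta)-\frac s{s+\beta}=\kappa+\varphi(\beta)-1+\frac{F(s)}{s+\beta}.
\end{equation}
Then $F\le0$. If $s\le y\le1-\beta$ and $y$ is the weight of a heavy set, then $F(s)\le F(y)$.
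\end{lemma}

\begin{proof}
We have $F(s)=0$ for $s\ge\beta$, and
\[
F(s)=\beta-s-(s+\beta)\big(\varphi(\beta)-\varphi(s)\big),\qquad s\le\beta.
\]
Extend $F$ to $[0,1]$ by these formulas. It suffices to prove $F(s)\le F(y)$ when $s\le y\le\beta$ and $y$ is the weight of a heavy set. The choice $y=\beta$ then gives $F\le0$, which also covers $y>\beta$.

By concavity, $\varphi(\beta)-\varphi(x)\le(\beta-x)\varphi'(x)$. So for $x<\beta$ in $(v_{k-1},v_k)$,
\[
F'(x)=-1-\big(\varphi(\beta)-\varphi(x)\big)+(x+\beta)\varphi'(x)\ge\frac{2x}{v_k}-1.
\]
Cut $[s,y]$ at the points $v_k$. On a resulting piece $[p,q]\subseteq[v_{k-1},v_k]$ with $p<q$,
\[
F(q)-F(p)\ge(q-p)\Big(\frac{p+q}{v_k}-1\Big).
\]
It remains to check that $p+q\ge v_k$. This is clear if $q=v_k$. Otherwise $q=y\in(v_{k-1},v_k)$, and $k\ge2$ because $y\ge v_1$. A set of weight $y>v_{k-1}$ contains a player in position $k$ or later of the increasing ordering. That player has weight at least $v_k-v_{k-1}$. Hence $q\ge v_k-v_{k-1}$, while $p\ge v_{k-1}$.
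\end{proof}

\begin{lemma}\label{lem:dummy}
If there is a dummy, then $\Phi_0(f)=a_0^{-1}\sum_{k\in\M}a_k|f_k-\mu(f)|$ is a potential.
\end{lemma}

\begin{proof}
It is a seminorm whose kernel is the constants. Under $R_i$, the $i$-th term of the sum falls from $a_i(1-a_i)|\delta_i(f)|$ to zero. The other terms rise by at most $(1-a_0-a_i)a_i|\delta_i(f)|$ in total. So the sum falls by at least $a_0a_i|\delta_i(f)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pot}]
For disjoint sets $A,B\subseteq\I$ with weights $\alpha\geq0$ and $\beta>0$, let $\chi_{A,B}$ equal $1$ on $A$, $0$ on $B$, and $\alpha/(\alpha+\beta)$ elsewhere. Its mean is $\alpha/(\alpha+\beta)$. Define
\begin{equation}\label{eq:Phi}
\Phi(f)=\inf\Big\{\Phi_0(g)+\sum|\lambda_{A,B}|\,G\big(a(A),a(B)\big):\ f=g+\sum\lambda_{A,B}\chi_{A,B}\Big\},
\end{equation}
where the sums are over pairs of disjoint heavy sets. In the zero-sum case, $g$ is required to be constant and $\Phi_0(g)$ is read as $0$. The infimum is then still finite, because $\one_i=\chi_{\{i\},\I\setminus\{i\}}$.

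Clearly $\Phi$ is a seminorm vanishing on constants. For heavy pairs $G\ge1/2$, so each term in \eqref{eq:Phi} is at least a fixed positive multiple of the oscillation of the corresponding summand. Hence $\Phi$ vanishes only on constants.

\medskip\noindent(Step 1) We show that
\begin{equation}\label{eq:cost}
\Phi(\chi_{A,B})\le G(\alpha,\beta)\quad\text{whenever $B$ is heavy.}
\end{equation}
If $A$ is heavy, this holds by definition. If $A$ is not heavy and there is no dummy, then $A=\emptyset$ and both sides vanish. In the remaining case $\alpha<a_0\le\beta$. Put $x=\alpha/a_0$ and $y=\beta/(\alpha+\beta)$, both in $[0,1]$. Then
\[
\Phi(\chi_{A,B})\le\Phi_0(\chi_{A,B})\le2xy\le x+y=G(\alpha,\beta).
\]
One of any two complementary sets is heavy, and $\Phi(\one_A)=\Phi(\one_{\I\setminus A})$. So \eqref{eq:cost} gives the stated bound on $\Phi(\one_A)$.

\medskip\noindent(Step 2) We show that, for heavy $A,B$ and $i\in\M$,
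\begin{equation}\label{eq:gen}
\Phi(R_i\chi_{A,B})+a_i|\delta_i(\chi_{A,B})|\le G(\alpha,\beta).
\end{equation}
If $i\notin A\cup B$, then $\delta_i(\chi_{A,B})=0$ and \eqref{eq:cost} applies. Since $\chi_{B,A}=\one_\I-\chi_{A,B}$, we may otherwise assume that $i\in A$. Put
\[
A'=A\setminus\{i\},\qquad A''=\I\setminus(B\cup\{i\}),\qquad\theta=\frac{\alpha'+\beta}{\alpha+\beta},
\]
where $\alpha'=a(A')$ and $\alpha''=a(A'')$. We claim that
\begin{equation}\label{eq:split}
R_i\chi_{A,B}=\theta\chi_{A',B}+(1-\theta)\chi_{A'',B}.
\end{equation}
Both sides equal $1$ on $A'$ and $0$ on $B$. Outside $A\cup B$, the right side is $(\alpha'+a_i)/(\alpha+\beta)$, as required. Finally, all three vectors in \eqref{eq:split} have $\delta_i=0$, and this linear condition determines the $i$-th entry from the others.

Since $\delta_i(\chi_{A,B})\ge0$, taking means in \eqref{eq:split} gives
\[
a_i|\delta_i(\chi_{A,B})|=\frac\alpha{\alpha+\beta}-\theta\frac{\alpha'}{\alpha'+\beta}-(1-\theta)\frac{\alpha''}{\alpha''+\beta}.
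\]
By \eqref{eq:cost} and \eqref{eq:split}, $\Phi(R_i\chi_{A,B})\le\theta G(\alpha',\beta)+(1-\theta)G(\alpha'',\beta)$. Add these two relations and use \eqref{eq:F}. The left side of \eqref{eq:gen} minus its right side is then at most
\[
\frac{F(\alpha')-F(\alpha)}{\alpha+\beta}+(1-\theta)\frac{F(\alpha'')}{\alpha''+\beta}.
\]
Both terms are non-positive by Lemma \ref{lem:F}.

\medskip\noindent(Step 3) The map $f\mapsto\Phi(R_if)+a_i|\delta_i(f)|$ is a seminorm. Apply it to any decomposition in \eqref{eq:Phi}. Its value at $\chi_{A,B}$ is at most $G(a(A),a(B))$ by \eqref{eq:gen}. Its value at $g$ is at most $\Phi_0(g)$, by Lemma \ref{lem:dummy} and $\Phi\le\Phi_0$ if there is a dummy, and trivially otherwise. Taking the infimum over decompositions proves \eqref{eq:pot}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chazelle} B. Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM J. Control Optim.} 49 (2011), 1680--1706.

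\bibitem{di} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35 (1991), 31--62.

\bibitem{dr98} P. Dupuis and K. Ramanan. A Skorokhod problem formulation and large deviation analysis of a processor sharing model. \emph{Queueing Systems} 28 (1998), 109--124.

\bibitem{dr99} P. Dupuis and K. Ramanan. Convex duality and the Skorokhod problem, I and II. \emph{Probab. Theory Related Fields} 115 (1999), 153--195 and 197--236.

\bibitem{dynkin} E. B. Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.} 10 (1969), 270--274.

\bibitem{guo} I. Guo. Unilaterally competitive multi-player stopping games. arXiv:1211.4113, 2012.

\bibitem{gr12} I. Guo and M. Rutkowski. A zero-sum competitive multi-player game. \emph{Demonstratio Math.} 45 (2012), 415--433.

\bibitem{gr14} I. Guo and M. Rutkowski. Discrete-time multi-player stopping and quitting games with redistribution of payoffs. In \emph{Arbitrage, Credit and Informational Risks}, World Scientific, 2014.

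\bibitem{gr16} I. Guo and M. Rutkowski. Discrete time stochastic multi-player competitive games with affine payoffs. \emph{Stochastic Process. Appl.} 126 (2016), 1--32.

\bibitem{kifer} Y. Kifer. Game options. \emph{Finance Stoch.} 4 (2000), 443--463.

\bibitem{kv} P. Krej\v{c}\'{\i} and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. \emph{Z. Anal. Anwendungen} 20 (2001), 817--844.

\bibitem{nr} T. Nie and M. Rutkowski. Multi-player stopping games with redistribution of payoffs and BSDEs with oblique reflection. \emph{Stochastic Process. Appl.} 124 (2014), 2672--2698.

\bibitem{ramanan} K. Ramanan. Reflected diffusions defined via the extended Skorokhod map. \emph{Electron. J. Probab.} 11 (2006), 934--992.

\end{thebibliography}
\end{document}
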